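# A SHORT PROOF OF THE RISK EXPANSION FOR 'PLUG-IN' RULES IN CLUSTER ANALYSIS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Kharin–Zhuk expansion $r_A(n)=r_0+\alpha n^{-1}+O(n^{-3/2})$ is considered for the error probability of a two-class rule trained by maximum likelihood on an unclassified sample. The expansion can fail under its printed hypotheses. It is proved here, with the same coefficient and remainder, after three repairs: the moment conditions are imposed on local majorants, the estimate is confined with high probability to a compact set on which the true mixture is identifiable, and the surface integral defining $\alpha$ is required to be stable. Counterexamples show that none of the repairs can simply be omitted. The proof is elementary and cites no asymptotic theory of estimation. The hypotheses are verified for the Fisher model when the two means differ in their first coordinate.

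KEY WORDS: cluster analysis; 'plug-in' decision rule; classification error probability; maximum likelihood; asymptotic expansion

## 1. INTRODUCTION: MATHEMATICAL MODEL

A decision rule trained on a finite sample errs more often than the Bayesian rule. For classified samples this loss was studied by Efron,[1] O'Neill[2] and Kharin,[3] and for unclassified Gaussian samples by O'Neill.[4] Theorem 1 of Kharin and Zhuk[5] treats unclassified samples from general regular families. Its proof takes the first three moments of the estimate from the stochastic expansion of Chibisov,[6] and inserts them into a Taylor formula for the risk, which is not itself derived.

The closest recent results are those of Setoudehtazangi and McLachlan[7] for several classes and of Wu, Wang and McLachlan[8] for Weibull mixtures. Both assume that the normalized estimation error has a bounded moment of order greater than two, and both obtain the remainder $o(n^{-1})$.

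The proof below obtains $O(n^{-3/2})$ without assuming moments of the estimate, and without expanding its bias or its higher-order terms. A union bound locates the estimate up to a logarithmic factor, and one use of the likelihood equation then removes that factor. The Taylor formula follows from an exact identity.

The theorem of Reference 5 is false as printed, even for the Fisher model (Section 5). What is proved here is its full conclusion under repaired hypotheses, which are compared with the original ones in Section 3.

The ingredients are classical. Applying Markov's inequality to the square root of a likelihood ratio on a net is familiar from Le Cam,[9] Ibragimov and Has'minskii,[10] and Wong and Shen.[11] Step 1 uses the Leibniz rule for moving domains (see Flanders[12]), and the compactification in Section 4 follows Kiefer and Wolfowitz.[13] What is needed from these ideas is proved in the text.

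The model is as follows. Let $q(x;\vartheta)$, $\vartheta\in\Theta\subseteq R^m$, be probability densities which are positive on a common open set $\mathcal X\subseteq R^N$ and vanish outside it. They are assumed three times continuously differentiable in $\vartheta$ on a neighbourhood of $\Theta$. Two classes have known prior probabilities $\pi_1,\pi_2>0$ and unknown parameters $\theta_1^0\ne\theta_2^0$. The observations $x_1,\dots,x_n$ are independent with density $p(x;\theta^0)$, where

$$p(x;\theta)=\pi_1q(x;\theta_1)+\pi_2q(x;\theta_2),\qquad \ell(x;\theta)=\ln p(x;\theta),\qquad \theta=(\theta_1,\theta_2).$$

A bar denotes the sample mean, and $\nabla$ without a subscript acts on the parameter. The letter $C$ denotes constants independent of $n$. Integrals in $x$ are over $\mathcal X$.

## 2. THE 'PLUG-IN' RULE AND ITS ERROR PROBABILITY

Put

$$G(x;\theta)=\pi_2q(x;\theta_2)-\pi_1q(x;\theta_1),\qquad \Gamma(\theta)=\{x\in\mathcal X:G(x;\theta)=0\}.$$

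The rule that selects the second class when $G(x;\theta)\ge0$ has error probability

$$R(\theta)=\pi_2-\int_{\{G(x;\theta)\ge0\}}G(x;\theta^0)\,dx. \tag{1}$$

Its least value is the Bayesian error $r_0=R(\theta^0)>0$.

As in Reference 5, the classes are labelled so that $\theta^0_2\succ\theta^0_1$ in the lexicographic order. The maximum likelihood estimate (MLE) $\tilde\theta$ is a measurable maximizer of $\bar\ell(\theta)$ over $\{\theta_2\succ\theta_1\}$. We also admit maximizers in the closure of this set in $\Theta^2$, and let $\tilde\theta$ be arbitrary if there is none. The error probability of the 'plug-in' rule on a new observation is

$$r_A(n)=E\,R(\tilde\theta).$$

The rule is called asymptotically optimal if $\kappa_A(n)=(r_A(n)-r_0)/r_0\to0$.

## 3. RISK EXPANSION FOR THE RULE BASED ON THE *ML*-ESTIMATE

The following conditions are assumed.

**(H₁)** Every point of $\Theta$ is the centre of a ball $U$ such that, for some $c>1$, the functions $b_j(x)=\sup_{\vartheta\in U}|\nabla^j\ln q(x;\vartheta)|$ satisfy

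$$\sup_{\vartheta\in(U\cap\Theta)\cup\{\theta_1^0,\theta_2^0\}}\int(b_1^4+b_2^2+b_3^c)\,q(x;\vartheta)\,dx<\infty.$$

**(H₂)** The matrix $J=-E\nabla^2\ell(x_1;\theta^0)$ is positive definite.

**(H₃)** There is a compact $K\subseteq\Theta^2$ which has $\theta^0$ in its interior and contains no other parameter giving the same mixture. With probability $1-O(n^{-3/2})$, the estimate $\tilde\theta$ lies in $K$ and maximizes $\bar\ell$ on $K$.

**(H₄)** For some ball $W$ centred at $\theta^0$, the function $G$ is $C^1$ on $\mathcal X\times W$, and $\nabla_xG\neq0$ at its zeros. The matrix integral

$$A(\theta,\theta')=\int_{\Gamma(\theta)}\frac{\nabla G(x;\theta)\,\nabla G(x;\theta')^T}{|\nabla_xG(x;\theta)|}\,dS$$

converges absolutely, the integral of the norm is bounded on $W\times W$, and

$$A(\theta,\theta')=A_0+O(|\theta-\theta^0|+|\theta'-\theta^0|),\qquad A_0=A(\theta^0,\theta^0).$$

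For $N=1$ the surface integral is a sum. The coefficient in Reference 5, formula (16), is

$$\alpha=\frac12\int_{\Gamma(\theta^0)}\frac{\nabla G(x;\theta^0)^TJ^{-1}\nabla G(x;\theta^0)}{|\nabla_xG(x;\theta^0)|}\,dS=\frac12\operatorname{tr}(A_0J^{-1}).$$

Condition (H₁) is a part of condition (C₂) of Reference 5, with the supremum over $U$ placed inside the integral. Its exponents are no larger than the original ones. Condition (H₂) is a part of (C₄). Condition (H₃) replaces identifiability of a single component, (C₁). Condition (H₄) replaces differentiability in $x$ together with $\alpha<\infty$.

### Theorem 1

Under (H₁)–(H₄),

$$r_A(n)=r_0+\alpha n^{-1}+O(n^{-3/2}). \tag{2}$$

*Proof.* **Step 1. An identity for the risk.** Let $\theta^0+h\in W$, $\theta^s=\theta^0+sh$ and $g(x,s)=G(x;\theta^s)$. For continuous $w$ with compact support in $\mathcal X$,

$$\frac d{ds}\int_{\{g(x,s)\ge0\}}w\,dx=\int_{\Gamma(\theta^s)}\frac{w\,\partial_sg}{|\nabla_xg|}\,dS, \tag{3}$$

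and this derivative is continuous in $s$. Indeed, near a given $s$, a partition of unity reduces (3) to a small box. In it either $g$ has no zeros, or, after renumbering the coordinates, $\partial_Ng\ne0$ and the zero set is a $C^1$ graph $x=(x',y(x',s))$. In the second case differentiate the integral over the last coordinate with respect to its endpoint $y$, and use $\partial_sy=-\partial_sg/\partial_Ng$ and $dS/|\nabla_xg|=dx'/|\partial_Ng|$.

Take $w=-\chi_kG(\cdot\,;\theta^0)$, with continuous compactly supported cut-offs $0\le\chi_k\uparrow1$. On $\Gamma(\theta^s)$,

$$-G(x;\theta^0)=g(x,s)-g(x,0)=\int_0^s\nabla G(x;\theta^u)^Th\,du.$$

Integrate (3) over $0\le s\le1$ and let $k\to\infty$. By (1), (H₄) and dominated convergence,

$$R(\theta^0+h)-r_0=\int_0^1\!\!\int_0^sh^TA(\theta^s,\theta^u)\,h\,du\,ds.$$

Hence the bounded function $f=R-r_0$ satisfies

$$f(\theta^0+h)=\tfrac12h^TA_0h+O(|h|^3). \tag{4}$$

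**Step 2. Moments for the mixture.** We may assume $c\le4/3$. The function $\ln(e^{u_1}+e^{u_2})$ has bounded derivatives of orders one to three. By the chain rule, near any point of $K$,

$$|\nabla\ell|\le Cb_1,\qquad|\nabla^2\ell|\le C(b_2+b_1^2),\qquad|\nabla^3\ell|\le C(b_3+b_1b_2+b_1^3),$$

where each $b_j$ is summed over the two components. By Hölder's inequality these majorants have finite moments of orders $4$, $2$ and $c$, respectively.

In the same way, (H₁) bounds $\int|\nabla^jp|\,dx$, $j\le3$, near $\theta^0$. Integrating Taylor's formula for $p$, with the remainder in integral form, gives

$$0=h^T\!\int\nabla p(x;\theta^0)\,dx+\tfrac12h^T\!\int\nabla^2p(x;\theta^0)\,dx\;h+O(|h|^3).$$

Both integrals therefore vanish. Thus $\nabla\ell(x_1;\theta^0)$ has mean zero and covariance matrix $J$.

**Step 3. A rough bound for the estimate.** Put $\Delta=\tilde\theta-\theta^0$ and $\delta=n^{-1/2}\ln n$. Let $\mathcal E$ be the event that $\tilde\theta$ maximizes $\bar\ell$ on $K$ and $|\Delta|\le\delta$. We show that

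$$P(\mathcal E^c)=O(n^{-3/2}). \tag{5}$$

Let $a(\theta)=\int\sqrt{p(x;\theta)p(x;\theta^0)}\,dx$, so that

$$\frac{2(1-a(\theta))}{|\theta-\theta^0|^2}=\int\left(\frac{\sqrt{p(x;\theta)}-\sqrt{p(x;\theta^0)}}{|\theta-\theta^0|}\right)^2dx.$$

If $\theta\to\theta^0$ with limiting unit direction $v$, Fatou's lemma bounds the lower limit of this ratio by $v^TJv/4>0$ from below. If $\theta$ tends to another point of $K$, the lower limit is positive by Fatou's lemma and (H₃). By compactness, $a(\theta)\le1-\gamma|\theta-\theta^0|^2$ on $K$ for some $\gamma>0$. Markov's inequality for the square root of the likelihood ratio now gives

$$P\{n\bar\ell(\theta)-n\bar\ell(\theta^0)\ge-1\}\le e^{1/2}a(\theta)^n\le e^{1/2-\gamma\ln^2n} \tag{6}$$

for every $\theta$ in $K_n=\{\theta\in K:|\theta-\theta^0|>\delta\}$.

Choose an $n^{-3}$-net in $K_n$ with $O(n^{6m})$ points. By Step 2 and compactness, there is a function $B$ with $EB<\infty$ such that $|\ell(x;\theta)-\ell(x;\theta')|\le B(x)|\theta-\theta'|$ for all sufficiently close $\theta,\theta'\in K$. Outside an event of probability $O(n^{-2})$ we have $n\bar B\le n^3$. If then a maximizer lies in $K_n$, the event in (6) occurs at the nearest point of the net. Since $n^{6m}e^{-\gamma\ln^2n}=O(n^{-2})$, this and (H₃) prove (5).

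**Step 4. The likelihood equation.** Put

$$\xi=J^{-1}\nabla\bar\ell(\theta^0),\qquad V=\nabla^2\bar\ell(\theta^0)+J.$$

These are means of independent centred terms, so Step 2 gives

$$E\xi\xi^T=J^{-1}/n,\qquad E|\xi|^4=O(n^{-2}),\qquad E|V|^2=O(n^{-1}). \tag{7}$$

In particular $E\,\frac12\xi^TA_0\xi=\alpha/n$. It remains to prove that

$$D=|f(\tilde\theta)-\tfrac12\xi^TA_0\xi|$$

has expectation $O(n^{-3/2})$.

Let $\lambda$ be the least eigenvalue of $J$, and let $M(x)$ be the majorant of $|\nabla^3\ell|$ near $\theta^0$. For small $\varepsilon>0$ the function

$$\omega(x)=\sup_{|\theta-\theta^0|\le\varepsilon}|\nabla^2\ell(x;\theta)-\nabla^2\ell(x;\theta^0)|$$

has finite variance and is at most $\varepsilon M(x)$. Fix $\varepsilon$ so that $E\omega\le\lambda/4$. By Chebyshev's inequality, the event $\mathcal F=\{|V|+\bar\omega\le\lambda/2\}$ satisfies $P(\mathcal F^c)=O(n^{-1})$.

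For large $n$, we have $\nabla\bar\ell(\tilde\theta)=0$ on $\mathcal E$. This equation can be written as

$$J(\Delta-\xi)=V\Delta+\int_0^1\big(\nabla^2\bar\ell(\theta^0+s\Delta)-\nabla^2\bar\ell(\theta^0)\big)\Delta\,ds,$$

whence

$$\lambda|\Delta-\xi|\le\big(|V|+\min\{\bar\omega,\bar M|\Delta|\}\big)|\Delta|. \tag{8}$$

On $\mathcal E\cap\mathcal F$, the first entry of the minimum gives $|\Delta-\xi|\le|\Delta|/2$. Hence $|\Delta|\le2|\xi|$ and $|\xi|\le2|\Delta|$. The second entry and (4) then give

$$D\le C\big(|\Delta||\Delta-\xi|+|\Delta|^3\big)\le C\big(|V||\xi|^2+|\xi|^3+\delta^3|\bar M-EM|\big).$$

The first two terms on the right have expectation $O(n^{-3/2})$, by (7) and the Cauchy–Schwarz inequality. So does the third, since truncating $M$ at the level $n^{1/4}$ gives

$$E|\bar M-EM|\le n^{-1/4}+2n^{-(c-1)/4}EM^c=o(\ln^{-3}n).$$

Finally, $f$ is bounded, and $|f(\tilde\theta)|\le C\delta^2$ on $\mathcal E$. The complement of $\mathcal E\cap\mathcal F$ therefore contributes to $ED$ at most

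$$C\Big(P(\mathcal E^c)+\delta^2P(\mathcal F^c)+(E|\xi|^4)^{1/2}\big(P(\mathcal E^c)+P(\mathcal F^c)\big)^{1/2}\Big)=O(n^{-3/2}).\qquad\square$$

### Corollary

Under (H₁)–(H₄) the rule is asymptotically optimal, and $\kappa_A(n)=\alpha/(r_0n)+O(n^{-3/2})$.

**Remark 1.** Steps 2–4 use only (H₁)–(H₃). They prove $Ef(\tilde\theta)=\alpha/n+O(n^{-3/2})$ for every bounded measurable $f$ satisfying (4). Also, (5) and (8) show that $\sqrt n(\Delta-\xi)\to0$ in probability, so $\sqrt n\Delta$ is asymptotically normal with mean zero and covariance $J^{-1}$.

**Remark 2.** Condition (H₄) serves only to establish (4), which Reference 5 takes for granted. That paper also asserts, in its formula (21), that $E|\Delta|^3=O(n^{-3/2})$. If $\theta^0$ is interior to the set of maximization, this assertion implies (H₃): take a small ball for $K$, and use Markov's inequality and the Fatou argument of Step 3. Thus, given (H₁), (H₂) and an interior $\theta^0$, the present proof applies whenever these two assertions of the original proof are true.

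**Remark 3.** If $\pi_1$ is also unknown, append it to $\theta$ and impose (H₂)–(H₄) on the enlarged parameter, with $K\subset\Theta^2\times(0,1)$. The same proof, with $1+b_j$ in place of $b_j$, gives (2) with the enlarged matrices $A_0$ and $J$. The further decomposition of this coefficient in Theorem 2 of Reference 5 is not considered here, nor is Theorem 3 of that paper.

## 4. VERIFICATION OF THE CONDITIONS AND THE FISHER MODEL

Condition (H₃) holds if $\Theta$ is compact, the mixtures are identifiable up to exchange of components, and $\theta_1^0,\theta_2^0$ are interior points with different first coordinates. One takes for $K$ the closure of the ordered set.

Condition (H₄) holds if $G$ is $C^2$ in $(x,\theta)$, $\nabla_xG\ne0$ on $\Gamma(\theta^0)$, and the surfaces $\Gamma(\theta)$ stay in one compact subset of $\mathcal X$ for $\theta$ near $\theta^0$. In the coordinates of Step 1, $A$ is then a finite sum of integrals of compactly supported $C^1$ functions, and so is $C^1$.

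In the Fisher model the parameter set is not compact, and for $N>1$ neither is the surface.

### Theorem 2

Let $q(\cdot\,;\vartheta)$ be Gaussian with mean $\vartheta\in\Theta=R^N$ and known non-singular covariance matrix $\Sigma$. If the first coordinates of the means satisfy $\theta^0_{11}<\theta^0_{21}$, then (H₁)–(H₄), and hence (2), hold.

*Proof.* The derivatives of $\ln q$ are affine in $(x,\vartheta)$, which gives (H₁). If $v^TJv=0$, then by Step 2

$$\sum_{k=1}^2\pi_k\,v_k^T\Sigma^{-1}(x-\theta_k^0)\,q(x;\theta_k^0)\equiv0.$$

The ratio of the two densities is not a rational function, so $v=0$. This gives (H₂).

For (H₃), add a point $\infty$ to $R^N$ and set $q(x;\infty)=0$. Then $p$ is uniformly bounded, and is continuous in $\theta$ on the compactified space. If a component of $\theta^*$ is infinite, then $\int p(x;\theta^*)\,dx<1$, so $a(\theta^*)<1$. Since $\sqrt{p(x;\theta^0)}$ is integrable, dominated convergence gives an open neighbourhood $U$ of $\theta^*$ with

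$$\rho=\int\Big(p(x;\theta^0)\sup_{\theta\in U}p(x;\theta)\Big)^{1/2}dx<1.$$

By Markov's inequality, $P\{\sup_U\bar\ell\ge\bar\ell(\theta^0)\}\le\rho^n$. Finitely many such neighbourhoods cover all the points $\theta^*$. Hence, for large $L$ and outside an exponentially unlikely event, the maximum is attained and all maximizers lie in

$$K=\{\theta:\theta_{11}\le\theta_{21},\ |\theta|\le L\}.$$

Gaussian densities with distinct means are linearly independent, and $K$ does not contain $(\theta_2^0,\theta_1^0)$. This gives (H₃).

Finally, $\Gamma(\theta)$ is a hyperplane depending smoothly on $\theta$ near $\theta^0$, and on it

$$\frac{\nabla G}{|\nabla_xG|}=\frac{\big(-\Sigma^{-1}(x-\theta_1),\ \Sigma^{-1}(x-\theta_2)\big)}{|\Sigma^{-1}(\theta_2-\theta_1)|}.$$

Write the hyperplane as a graph over $N-1$ coordinates $x'$. The integrand of $A(\theta,\theta')$ and its first derivatives in the parameters are then bounded by $Ce^{-|x'|^2/C}$. This gives (H₄). □

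## 5. ILLUSTRATION OF THE ROLE OF THE CONDITIONS

Each example below has $\pi_1=\pi_2=1/2$ and satisfies the printed hypotheses of Theorem 1 in Reference 5. Each also satisfies all of (H₁)–(H₄) except the condition named. In each, (2) fails. The standard Gaussian density is denoted by $\varphi$.

**Example 1 (without (H₃)).** Take the Fisher model with $N=2$, $\Sigma=I$, $\theta_1^0=(0,-1)$ and $\theta_2^0=(0,1)$. Let $\check\theta$ be $\tilde\theta$ with its components reordered by their second coordinates. The likelihood is symmetric in the components. So Theorem 2, with the coordinates exchanged, and Remark 1 apply to $\check\theta$.

It follows that $\check\theta\to\theta^0$ in probability and $P\{\check\theta_{11}>\check\theta_{21}\}\to1/2$. On the latter event the lexicographic order reverses the labels. Therefore

$$r_A(n)\to\tfrac12r_0+\tfrac12(1-r_0)=\tfrac12>r_0.$$

**Example 2 (without (H₄)).** Let $N=1$, $\Theta=[-2,2]$, $\theta^0=(-1,1)$ and

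$$q(x;\vartheta)=\varphi(x)e^{\vartheta u(x)-\Lambda(\vartheta)},\qquad u(x)=x+x|x|^{1/2},$$

where the normalizing function $\Lambda$ is even and smooth. The densities are $C^1$ in $x$, and all the required moments exist. Conditions (H₂) and (H₃) follow from the linear independence of the functions $e^{\vartheta u}$ and $ue^{\vartheta u}$.

The rule compares $u(x)$ with the threshold

$$\tau=\frac{\Lambda(\theta_2)-\Lambda(\theta_1)}{\theta_2-\theta_1}=v^Th+O(|h|^2),\qquad h=\theta-\theta^0,\quad v=\tfrac12\Lambda'(1)(1,1)^T\ne0.$$

Here $G(x;\theta^0)=\varphi(x)e^{-\Lambda(1)}\sinh u(x)$, and $A_0=kvv^T$ with $k=\varphi(0)e^{-\Lambda(1)}$. Changing the variable from $x$ to $u$ gives

$$R(\theta)-r_0=k\int_0^{|\tau|}u\big(1-\tfrac32u^{1/2}+O(u)\big)\,du=\tfrac12h^TA_0h-\tfrac35k|v^Th|^{5/2}+O(|h|^3).$$

Remark 1, applied to $f=R-r_0+\frac35k|v^Th|^{5/2}$, yields

$$r_A(n)=r_0+\alpha n^{-1}-\tfrac35k\,E|v^T\Delta|^{5/2}+O(n^{-3/2}).$$

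By asymptotic normality and Fatou's lemma, $\liminf n^{5/4}E|v^T\Delta|^{5/2}>0$. This contradicts (2).

**Example 3 (without the majorants in (H₁)).** Let $\Theta=[-2,6]^{10}$, let $v$ be the first basis vector, and let $\theta^0=(-v,v)$. Take a smooth function $0\le\psi\le1$ on $R^{10}$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. For $x=(y,z,\zeta)\in R^{10}\times R^{10}\times R$ put

$$T=T_0+\zeta^2,\qquad S=T\,\psi(\vartheta-5v)\,\psi\big(e^T(z-\vartheta)\big),$$

$$q(x;\vartheta)=\varphi(y-\vartheta)\,\varphi(z)\,g(\zeta)\,e^S/Z(\vartheta).$$

Here $g$ is the density proportional to $(1+\zeta^2)^{-2}$, and $Z\ge1$ normalizes $q$. Near $\theta^0$ this is the Fisher model with independent noise coordinates, so (H₂) and (H₄) hold. The marginal law of $y$ gives identifiability, and hence (H₃).

The $j$th derivatives of $S$ in $\vartheta$ are $O(Te^{jT})$. They vanish outside a ball in $z$ of volume $O(e^{-10T})$, and $e^S\le e^T$. It follows that $Z$ can be differentiated three times under the integral sign, and that $|\nabla\ln Z|\le1/2$ if $T_0$ is large. It also follows that $\nabla^j\ln q(x;\vartheta)$, $j\le3$, has a moment of order $8/j$ under $q(\cdot\,;\vartheta')$, bounded uniformly in $\vartheta,\vartheta'$. Moreover,

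$$\sup_\vartheta|\ln q|\le C(1+|y|^2+|z|^2+T)$$

has a uniformly bounded moment of order $4/3$. So the printed condition (C₂) holds, with its exponents $a=5/4$, $b=3$, $c=2$.

Consider the event that $\overline{|y|^2}\le12$ and that some observation has $|z_t-5v|\le1/2$ and $T_t>Ln$, where $L$ is a constant. Since $P\{T>u\}$ is of order $u^{-3/2}$, this event has probability of order $n^{-1/2}$. On it, $n\bar\ell(\theta)-n\bar\ell(\theta^0)$ is at most $Cn$ if neither component of $\theta$ is within distance $1$ of $5v$. At $\theta=(-v,z_t)$ it is at least $(L-C)n$. Here $C$ does not depend on $L$. For $L>2C$, a component of $\tilde\theta$ must therefore lie within distance $1$ of $5v$, and the midpoint of $\tilde\theta_1,\tilde\theta_2$ has first coordinate at least $1$.

In the region $|z-5v|>2$ we have $S=0$. There the trained rule is either constant, or is given by a hyperplane in $y$ passing within distance $1/2$ of that midpoint. Such hyperplanes form a compact family which excludes the Bayesian hyperplane $v^Ty=0$. So $R(\tilde\theta)-r_0$ exceeds a positive constant on the event considered, and

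$$\liminf n^{1/2}\big(r_A(n)-r_0\big)>0.$$

These examples show that (H₁), (H₃) and (H₄) cannot be replaced by their printed counterparts. They are not claimed to be the weakest possible conditions.
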